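# Compounding Error in Offline Continuous Control: A Codimension-One Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous control, the error of a policy learned from logged data can grow exponentially with the horizon, even if the system is smooth and the data come from a stabilizing expert. Known remedies are sufficient conditions, such as a regular state density or injected noise. This paper determines which state distributions prevent the growth. We give a necessary and sufficient condition for polynomial sample complexity, and show that a pessimistic maximin learner succeeds whenever it holds. For a single distribution, the condition is that no open piece of its support lies in a smooth hypersurface. Dimension alone guarantees success in $\mathbb R^d$ exactly when it exceeds $d-1$. At dimension $d-1+\kappa$, for sufficiently smooth systems, the minimax regret is $\min\{1,H(C/n)^{\kappa/(\kappa+2)}\}$ up to logarithms. Here $H\gtrsim\log n$ is the horizon, $C$ the concentrability coefficient and $n$ the sample size. The same threshold governs imitation from noiseless demonstrations.

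## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy without further interaction with the system. Its central guarantee is that a pessimistic learner competes with any policy covered by the data (Xie et al. 2021; Cheng et al. 2022). Wu et al. (2024) study this principle for Hölder smooth value functions. Their rates improve when the data lie on a set of low Minkowski dimension.

Smoothness of value functions is a strong requirement in control. If a policy fails to stabilize the system, the Lipschitz constant of its value function can be exponential in the horizon. It is more natural to assume that the dynamics are smooth and that only the policy we compete with is stabilizing. Simchowitz, Pfrommer, and Jadbabaie (2025) showed that this is not enough. For open-loop unstable systems, every algorithm can suffer exponential compounding, even with noiseless expert data. They also showed that a sufficiently regular state density removes the difficulty. These results leave open how much spread the data need, and what rate a given amount of spread buys.

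| Work | Requirement | Type of condition |
|---|---|---|
| Wu et al. (2024) | Smooth value functions, completeness | Sufficient |
| Pfrommer et al. (2022) | Expert derivatives are observed | Sufficient |
| Simchowitz et al. (2025) | Log-Lipschitz state density | Sufficient |
| Zhang et al. (2025) | Open-loop stability or injected noise | Sufficient |
| This work | Function values on the data control gradients | Necessary and sufficient |

*Table 1: Conditions that exclude exponential compounding.*

We answer the question using the scheme of Wu et al. (2024): solve a maximin problem under an empirical residual constraint, measure Hölder classes through the Minkowski dimension, and propagate errors through a composition by recursion. Thin supports now play a second role. Wu et al. use the fact that a smooth function can be extended off a thin set. In closed loop, the obstacle is that the extension is not unique. Two models can agree on all the data and have different gradients, so that one is stable and the other is not.

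Our contributions are as follows.

- We characterize the families of state distributions that admit polynomial sample complexity (Theorem 4.1). For one distribution there is a dichotomy: either the regression rate holds with logarithmic dependence on the horizon, or the regret is constant at horizon $O(\log n)$ (Theorem 4.2).
- We locate the dimension threshold at $d-1$. Above it we find the minimax rate for smooth enough systems (Theorem 4.3).
- We prove the corresponding statements for imitation from exact demonstrations (Theorem 4.4).

**Technical Contribution.** (1) We bound the closed-loop error by the one-step error plus the probability of visiting a point where the model has a wrong gradient. (2) The set where a smooth error is small but its gradient is not has the covering numbers of a hypersurface. This produces the threshold. (3) We test residuals against extremal functions, because a least-squares constraint would give a worse exponent in our analysis. (4) We turn any function that is small on the data and has a large gradient there into a hard control problem.

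## 2 Related Works

**Offline RL.** Pessimism over a set of models is due to Uehara and Sun (2022), among others. Testing residuals against a family of functions appears in Zanette and Wainwright (2022). Our choice of test functions comes from Donoho's (1994) theory of linear functionals on convex classes.

**Compounding Error.** For discrete actions, imitation error grows polynomially with the horizon (Ross and Bagnell 2010; Foster, Block, and Misra 2024). The work closest to ours is Simchowitz et al. (2025). They hide an instability in directions that the demonstrations do not explore, and our lower bounds extend this mechanism to general distributions. Pfrommer et al. (2022) showed that matching derivatives transfers stability, and Lemma 5.1 is a version of their argument. For linear systems, the analogue of our condition is persistence of excitation (Willems et al. 2005).

**Low-Dimensional Data.** Regression rates governed by the Minkowski dimension are given by Nakada and Imaizumi (2020) and Nagler and Langer (2026). It is classical that regular sets of dimension above $d-1$ determine the derivatives of smooth functions (Jonsson and Wallin 1984). That theory assumes two-sided bounds on the mass of balls. We assume only an upper bound, which leads to the exponent $\kappa/(\kappa+2)$.

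## 3 Preliminaries

### 3.1 Offline Control

States lie in $\mathbb R^d$ and actions in $\mathbb R^m$. A model $f=(f_h)_{0\le h<H}$ generates
$$x_0=w_0,\qquad x_{h+1}=f_h(x_h,u_h)+w_{h+1}.$$
The disturbances $(w_h)$ have an arbitrary known joint law. The rewards $r_h(x,u)\in[0,1]$ are known. A policy may be randomized and may depend on the history. Its value is
$$J_f(\pi)=\frac1H\,\mathbb E\sum_{h<H}r_h(x_h,u_h).$$

The true model $f^*$ is unknown. We compete with a deterministic Markov policy $\pi^*=(\pi_h^*)$, called the comparator, and put $\mathrm{Reg}(\pi)=J_{f^*}(\pi^*)-J_{f^*}(\pi)$. Let $\rho_h$ be the law of $x_h$ under $(f^*,\pi^*)$.

For each $h$ the learner receives $n\ge3$ i.i.d. pairs
$$z_{h,i}\sim\mu_h,\qquad y_{h,i}=f_h^*(z_{h,i})+\xi_{h,i},$$
where $z_{h,i}$ is a state-action pair. Given $z_{h,i}$, each coordinate of $\xi_{h,i}$ is centered and 1-sub-Gaussian. Dependence between different steps is arbitrary. For example, $y_{h,i}$ may be the next state of a logged trajectory when the disturbances are independent, centered and sub-Gaussian.

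### 3.2 Hölder Functions

Fix $\zeta>1$ and $s=\lceil\zeta\rceil-1$. Let $\|g\|_\zeta$ be the maximum of the uniform norms of the partial derivatives of order at most $s$ and the $(\zeta-s)$-Hölder constants of those of order $s$. For vector-valued functions, take the maximum over coordinates. For scalar $g$, write
$$[g](x)=|g(x)|+|\nabla g(x)|.$$

We use three standard facts. A Hölder ball is compact for $C^1$ convergence on compact sets. The map $x\mapsto g(x,\pi(x))$ has bounded Hölder norm when $g$ and $\pi$ do. Taylor polynomials of degree $s$ have error $O(\delta^\zeta)$ at distance $\delta$.

## 4 Main Results

### 4.1 Adversarial Offline Control

Fix $B\ge2$. Let $\Lambda$ be the set of functionals $g\mapsto g(z)$ and $g\mapsto v\cdot\nabla g(z)$, where $z$ and $v$ range over minimal $1/n$-nets of $[-B,B]^{d+m}$ and of the unit sphere. Put $\beta=2\log(2dnH|\Lambda|)$ and
$$\mathcal G_h=\Big\{g:\mathbb R^{d+m}\to\mathbb R\ :\ \|g\|_\zeta\le2B,\ \sum_i g(z_{h,i})^2\le\beta\Big\}.$$
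For $\lambda\in\Lambda$, let $g_{h,\lambda}$ be a measurably chosen maximizer of $\lambda$ on $\mathcal G_h$. Among the model errors that the data cannot reliably detect, it changes $\lambda$ the most.

Let $\mathcal V$ be the set of models with $\|f_h\|_\zeta\le B$ and
$$\Big\|\sum_i g_{h,\lambda}(z_{h,i})\big(y_{h,i}-f_h(z_{h,i})\big)\Big\|_\infty\le\beta\qquad\text{for all }h,\lambda .$$
The learner returns a policy $\widehat\pi$ that solves
$$\sup_\pi\ \inf_{f\in\mathcal V}J_f(\pi)\tag{1}$$
to within $1/n$. If $\mathcal V$ is empty, it returns any policy. We study the statistical behavior of (1) and make no claim about its computational cost.

### 4.2 Technical Assumptions

**Assumption 4.1 (Smoothness).** We have $\|f_h^*\|_\zeta\le B$ and $\|\pi_h^*\|_\zeta\le B$. Each $r_h$ is $B$-Lipschitz, and each $\rho_h$ is supported in $[-B,B]^d$.

**Assumption 4.2 (Stability).** Let $(x_h)$ be the comparator's trajectory. Almost surely, for all perturbations with $|e_h|\le1/B$, the sequence
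$$x_0'=x_0,\qquad x'_{h+1}=f_h^*(x_h',\pi_h^*(x_h'))+w_{h+1}+e_h$$
satisfies $|x_h'-x_h|\le B\sum_{j<h}(1-1/B)^{h-1-j}|e_j|$.

**Assumption 4.3 (Partial coverage).** The law of $(x,\pi_h^*(x))$ under $x\sim\rho_h$ is at most $C\mu_h$.

**Assumption 4.4 (State laws).** Each $\rho_h$ is a translate of a member of a family $\mathcal P$ of laws on $[0,1]^d$. For $0<\delta\le1$, the support of each member is covered by $A\delta^{-D}$ balls of radius $\delta$.

The covering condition bounds the Minkowski dimension, and it always holds with $D=d$. The open-loop system and all other policies may be unstable.

Let $\mathfrak R(\mathcal P)$ be the minimax expected regret under these assumptions, for given $n,H,C$. Put
$$\nu=\frac{C\log(nH)}n,\qquad \tau=\max\{2,D/\zeta\}.$$
The letters $K$ and $c$ denote large and small positive constants. They may depend on the fixed parameters of a statement, but never on $n,H,C$ or $\varepsilon$.

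### 4.3 A Necessary and Sufficient Condition

**Definition 4.1 (Gradient modulus).**
$$\Omega(\varepsilon,\eta)=\sup\big\{\rho([g]\ge\eta)\ :\ \rho\in\mathcal P,\ \|g\|_\zeta\le1,\ \|g\|_{L^2(\rho)}\le\varepsilon\big\}.$$

This is the largest mass on which a function that is small in mean square can have a large value or gradient.

**Theorem 4.1.**

(a) Under Assumptions 4.1–4.4,
$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\le K\nu^{\frac{\zeta}{2\zeta+D}}+KH\,\Omega\big(K\nu^{\frac1{2+\tau}},1/K\big).$$

(b) Fix $\eta\in(0,1]$, and let $B$ be large enough in terms of $\eta,d,m,\zeta$. For $\varepsilon\in(0,1)$ put $\ell=\lceil\log_2(1/\varepsilon)\rceil+2$. If $C\ge4$, $H\ge2\ell$ and $n\ell\varepsilon^2\le cC$, then
$$\mathfrak R(\mathcal P)\ge c\,\Omega(\varepsilon,\eta)-K\varepsilon^2 .$$

(c) The following are equivalent:

- For every $B$ there are $K,a>0$ such that $\mathfrak R(\mathcal P)\le K(HC)^Kn^{-a}$ for all $n,H,C$.
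- For every $\eta>0$ there are $K,a>0$ such that $\Omega(\varepsilon,\eta)\le K\varepsilon^a$ for all $\varepsilon>0$.

For a single law, the condition depends only on the support.

**Definition 4.2 (Flat law).** A law $\rho$ is *flat* if some $g$ with $\|g\|_\zeta<\infty$ vanishes on $\operatorname{supp}\rho$ and has nonzero gradient at some point of $\operatorname{supp}\rho$.

By the implicit function theorem and a cutoff, $\rho$ is flat exactly when a nonempty relatively open piece of its support lies in a $C^\zeta$ hypersurface.

**Theorem 4.2.** Let $\mathcal P=\{\rho\}$, and let constants depend on $\rho$.

(a) If $\rho$ is not flat, then $\mathbb E\,\mathrm{Reg}(\widehat\pi)\le K\nu^{\zeta/(2\zeta+D)}$.

(b) If $\rho$ is flat and $B$ is large enough, then $\mathfrak R(\mathcal P)\ge c$ whenever $C\ge4$ and $H\ge K\log n$.

Part (a) covers every absolutely continuous law. It also covers laws whose support is a product of $d$ Cantor sets, since each point of such a support is a limit of others along every coordinate direction. The dimension $D$ can then be arbitrarily small. Part (b) covers all data on a compact smooth submanifold of positive codimension.

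### 4.4 The Codimension-One Threshold

The constant in Theorem 4.2(a) comes from compactness. We now give bounds that are uniform over all laws of a given dimension. For $\alpha\le D\le d$, let $\mathcal P_{\alpha,D}$ consist of the laws on $[0,1]^d$ that satisfy the covering condition and
$$\rho(\text{ball of radius }\delta)\le A\delta^\alpha\qquad\text{for every ball.}\tag{2}$$

**Theorem 4.3.** Let $\kappa=\alpha-(d-1)$. In (b) and (c), suppose that $A,B$ are large enough, $4\le C\le n$ and $H\ge K\log n$.

(a) If $\kappa>0$, then $\Omega(\varepsilon,\eta)\le K\varepsilon^{2\kappa/(\kappa+2)}$ for each fixed $\eta$, and
$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\le K\nu^{\frac{\zeta}{2\zeta+D}}+KH\nu^{\frac{\kappa}{\kappa+\tau}} .$$

(b) If $\kappa>0$, then
$$\mathfrak R(\mathcal P_{\alpha,D})\ge c\min\Big\{1,\ \frac H{\log n}\Big(\frac C{n\log n}\Big)^{\frac\kappa{\kappa+2}}\Big\}.$$

(c) If $\kappa=0$, then $\mathfrak R(\mathcal P_{\alpha,D})\ge c$.

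Parts (a) and (b) match up to logarithms when $\zeta\ge D\max\{1/2,\kappa/(2-\kappa)\}$, and in particular when $\zeta\ge D$. For bounded densities and $\zeta\ge d$, the rate is $\min\{1,H(C/n)^{1/3}\}$, and further smoothness does not improve it.

Dimension acts on the two terms of (a) in opposite ways. A thinner support makes values easier to estimate, but leaves more room to hide a wrong gradient.

### 4.5 Imitation from Exact Demonstrations

Suppose now that the data are $n$ independent trajectories of $\pi^*$, with states, actions and values of $f^*$ recorded exactly. Then $C=1$.

**Theorem 4.4.**

(a) Under Assumptions 4.1, 4.2 and 4.4, let $\pi$ be a deterministic Markov policy with $\|\pi_h\|_\zeta\le B$ and $\|\pi_h-\pi_h^*\|_{L^2(\rho_h)}\le\varepsilon$ for all $h$. Then
$$\mathrm{Reg}(\pi)\le K\varepsilon+KH\,\Omega(K\varepsilon,1/K).$$
Hence $\mathrm{Reg}(\pi)\le K\varepsilon$ for a fixed non-flat law, and $\mathrm{Reg}(\pi)\le KH\varepsilon^{2\kappa/(\kappa+2)}$ on $\mathcal P_{\alpha,D}$ when $\kappa>0$.

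(b) Let $\rho$ be flat and satisfy (2) for some $\alpha>0$. If $B$ is large enough and $H\ge K\log n$, every learner has expected regret at least $c$ on some problem that satisfies Assumptions 4.1–4.4 with all $\rho_h=\rho$. For the uniform law on $[0,1]^{d-1}\times\{0\}$, $d\ge2$, the disturbances can be taken independent.

Part (a) applies to behavior cloning, which needs neither the rewards nor the disturbance law. If $\pi$ interpolates the demonstrations within the Hölder ball, each coordinate of $\pi_h-\pi_h^*$ lies in $\mathcal G_h$. Lemma 5.4 then gives $\varepsilon\le K\nu^{1/(2+\tau)}$ with probability at least $1-1/n$.

## 5 Proof Sketch

This section states four lemmas and deduces Theorem 4.1(a) from them. The appendix proves the lemmas and all remaining results.

### 5.1 Useful Lemmas

For a model $f$ and a deterministic Markov policy $\pi$, both with Hölder norms at most $B$, define
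$$\Delta_h(x)=\big(f_h(x,\pi_h(x))-f_h^*(x,\pi_h^*(x)),\ \pi_h(x)-\pi_h^*(x)\big),$$
with coordinates $\Delta_h^j$. Put $\iota_h(x)=(x,\pi_h^*(x))$ and $\mathcal Q_h=\{g\circ\iota_h:g\in\mathcal G_h\}$. The maps $\Delta_h$ and the members of $\mathcal Q_h$ have Hölder norm at most $K$.

**Lemma 5.1 (Perturbation).** There is a constant $\eta_0>0$ such that
$$|J_f(\pi)-J_{f^*}(\pi^*)|\le\frac KH\sum_h\int|\Delta_h|\,d\rho_h+\sum_{h,j}\rho_h\big([\Delta_h^j]\ge\eta_0\big).$$

**Lemma 5.2 (Residual constraint).** With probability at least $1-1/n$, we have $f^*\in\mathcal V$, and for all $f\in\mathcal V$, $\pi=\pi^*$, all $h,j$ and all $x\in\operatorname{supp}\rho_h$,
$$|\Delta_h^j(x)|\le3\sup_{q\in\mathcal Q_h}|q(x)|+\frac Kn,\qquad [\Delta_h^j](x)\le3(d+1)\sup_{q\in\mathcal Q_h}[q](x)+\frac K{n^{\min\{1,\zeta-1\}}}.$$

**Lemma 5.3 (Values).** For each $h$, $\ \mathbb E\int\sup_{q\in\mathcal Q_h}|q|\,d\rho_h\le K\nu^{\zeta/(2\zeta+D)}$.

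**Lemma 5.4 (Level sets).** Fix $t\in[1/n,1]$. With probability at least $1-1/n$, all $h$ and $q\in\mathcal Q_h$ satisfy $\rho_h(|q|>t)\le K\nu t^{-\tau}$.

### 5.2 Main Proof

*Proof of Theorem 4.1(a).* Regret is at most one, so we may assume $\nu\le c$. In particular $n$ is large. Fix $t\in[1/n,1]$ and work on the events of Lemmas 5.2 and 5.4. Their complements contribute at most $2/n$. Since $f^*\in\mathcal V$, (1) gives
$$\mathrm{Reg}(\widehat\pi)\le J_{f^*}(\pi^*)-\inf_{f\in\mathcal V}J_f(\widehat\pi)\le\sup_{f\in\mathcal V}\big(J_{f^*}(\pi^*)-J_f(\pi^*)\big)+\frac1n .$$
Apply Lemma 5.1 with $\pi=\pi^*$. Lemmas 5.2 and 5.3 bound the first sum.

For the second sum, put $\eta_1=\eta_0/(13(d+1))$. If $x\in\operatorname{supp}\rho_h$ and $[\Delta_h^j](x)\ge\eta_0$, then Lemma 5.2 gives $q\in\mathcal Q_h$ with $[q](x)>2\eta_1$. By equicontinuity, $[-B,B]^d$ splits into $K$ cubes on each of which every $[q]$ varies by at most $\eta_1$. A cube that contains such an $x$ therefore lies in $\{[q]\ge\eta_1\}$ for a single $q\in\mathcal Q_h$. Lemma 5.4 now yields
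$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\le K\nu^{\frac\zeta{2\zeta+D}}+KH\sup\big\{\rho([q]\ge\eta_1):\rho\in\mathcal P,\ \|q\|_\zeta\le K,\ \rho(|q|>t)\le K\nu t^{-\tau}\big\}.\tag{3}$$

Take $t=\nu^{1/(2+\tau)}$. Every $q$ in (3) has $\|q\|_{L^2(\rho)}^2\le t^2+K\nu t^{-\tau}\le Kt^2$. Dividing $q$ by $K$ and applying Definition 4.1 completes the proof. ∎

## 6 Conclusion

For smooth systems with a stabilizing comparator, compounding error is avoidable exactly when function values on the data control gradients. For a fixed state law, this fails precisely when part of the support is confined to a hypersurface. The dimension threshold is $d-1$, and pessimism attains the minimax rate above it for sufficiently smooth systems.

We have not determined the exact exponent at low smoothness or for noiseless demonstrations. Our lower bounds use time-varying dynamics. The construction in Appendix B also uses disturbances that are dependent in time, and data laws that need not come from a behavior policy. Restricting these features may allow faster rates.

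# Appendix

Section A proves the lemmas of Section 5. Section B builds the hard instances and completes Theorems 4.1 and 4.2. Sections C and D prove Theorems 4.3 and 4.4.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 5.1

Choose a constant $R\in(0,1]$ such that the Jacobian of $\Delta_h$ changes by at most $1/(4B^2)$ in operator norm over distance $R$. Put $\eta_0=R/(4B^2\sqrt{d+m})$.

Run $(f^*,\pi^*)$ and $(f,\pi)$ with the same disturbances. Call the states $x_h$ and $x_h'$, and put $\delta_h=|x_h'-x_h|$. The event that $[\Delta_h^j](x_h)\ge\eta_0$ for some $h,j$ has probability at most the second sum in the lemma. On this event the average rewards differ by at most one. We work on its complement.

The sequence $x'_h$ has the form in Assumption 4.2, with $e_h$ equal to the first $d$ coordinates of $\Delta_h(x_h')$. If $\delta_j\le R$, the Jacobian of $\Delta_j$ has norm at most $1/(2B^2)$ between $x_j$ and $x'_j$. Hence
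$$|e_j|\le|\Delta_j(x_j)|+\frac{\delta_j}{2B^2}\le\frac R{B^2}.\tag{4}$$
If (4) holds for all $j<h$, Assumption 4.2, applied with the later perturbations set to zero, gives $\delta_h\le R$. By induction (4) holds at every step.

Summing the stability inequality gives
$$\sum_h\delta_h\le B^2\sum_h|e_h|\le B^2\sum_h|\Delta_h(x_h)|+\frac12\sum_h\delta_h .$$
The rewards at step $h$ differ by at most $K(\delta_h+|\Delta_h(x_h)|)$. Average over $h$ and take expectations. ∎

### A.2 Proof of Lemma 5.2

Given the covariates at step $h$, each coordinate of $\sum_i g_{h,\lambda}(z_{h,i})\xi_{h,i}$ is sub-Gaussian with variance proxy $\beta$. It exceeds $\beta$ in absolute value with probability at most $2e^{-\beta/2}$. A union bound gives $f^*\in\mathcal V$ with probability at least $1-1/n$.

On this event, let $f\in\mathcal V$ and let $g$ be a coordinate of $f_h-f_h^*$. Then $\|g\|_\zeta\le2B$ and $|\sum_i g_{h,\lambda}(z_{h,i})g(z_{h,i})|\le2\beta$. For small $t>0$, the function $g_t=(1-3t)g_{h,\lambda}\pm tg$ has Hölder norm at most $2B$, and
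$$\sum_i g_t(z_{h,i})^2\le\beta(1-6t+4t)+O(t^2)\le\beta .$$
Thus $g_t\in\mathcal G_h$, and $\lambda(g_t)\le\lambda(g_{h,\lambda})$. This gives
$$|\lambda(g)|\le3\max_{\mathcal G_h}\lambda\qquad(\lambda\in\Lambda).$$

By Hölder continuity, the inequality extends to all evaluations on $[-B,B]^{d+m}$ with error $K/n$. It extends to all unit directional derivatives there with error $Kn^{-\min\{1,\zeta-1\}}$. Apply it at $\iota_h(x)$, in the $d$ directions $\partial_i\iota_h(x)$, whose lengths lie in $[1,K]$. The chain rule gives both claims. The action coordinates of $\Delta_h$ are zero. ∎

### A.3 Proof of Lemma 5.3

We may assume $\nu\le1$. Let $\tilde\rho$ be the image of $\rho_h$ under $\iota_h$. Retain each $z_{h,i}$ independently with probability $C^{-1}(d\tilde\rho/d\mu_h)(z_{h,i})$. The number retained is $\mathrm{Bin}(n,1/C)$. Given this number, the retained points are images under $\iota_h$ of i.i.d. draws from $\rho_h$.

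Partition $\operatorname{supp}\rho_h$ into at most $A\delta^{-D}$ cells of diameter at most $2\delta$. Draw an independent point $X_0\sim\rho_h$, and let $X_1,\dots,X_{N-1}$ be the retained states in its cell. Given the cell and $N$, these $N$ points are exchangeable.

Let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\{(p(X_i))_{i<N}:\deg p\le s\}$. Its trace is at most $K$, so the conditional mean of $P_{00}$ is at most $K/N$. Every such polynomial satisfies $p(X_0)^2\le P_{00}\sum_{i<N}p(X_i)^2$.

For $q\in\mathcal Q_h$, let $p$ be a Taylor polynomial of $q$ on the cell. Since $\sum_{i<N}q(X_i)^2\le\beta+4B^2$,
$$\sup_{q\in\mathcal Q_h}q(X_0)^2\le K\delta^{2\zeta}+KP_{00}\,(\beta+N\delta^{2\zeta}).$$
Given that the cell is $Q$, we have $N-1\sim\mathrm{Bin}(n,\rho_h(Q)/C)$, so the mean of $1/N$ is at most $C/(n\rho_h(Q))$. Summing over cells gives
$$\mathbb E\sup_{q\in\mathcal Q_h}q(X_0)^2\le K\delta^{2\zeta}+K\nu\delta^{-D}.$$
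Take $\delta=\nu^{1/(2\zeta+D)}$ and apply Jensen's inequality. ∎

### A.4 Proof of Lemma 5.4

Cover $\operatorname{supp}\rho_h$ by balls of radius $ct^{1/\zeta}$, and round Taylor coefficients at their centers to multiples of $ct$. This gives a $t/4$-net of $\{g\circ\iota_h:\|g\|_\zeta\le2B\}$ in the uniform norm on the support. Its size $M$ satisfies $\log M\le Kt^{-D/\zeta}\log(2/t)$.

For a net element $q'$, put $E=\iota_h(\{x\in\operatorname{supp}\rho_h:|q'(x)|>t/2\})$, and let $N_E$ be the number of samples in $E$. The multiplicative Chernoff bound shows that, with probability at least $1-1/n$, all $h$ and $q'$ satisfy
$$n\mu_h(E)\le2N_E+8\log(MnH).$$

Let $q\in\mathcal Q_h$ be within $t/4$ of $q'$. On the support,
$$\{|q|>t\}\subset\{|q'|>t/2\}\subset\{|q|>t/4\}.$$
The second inclusion gives $N_E\le16\beta/t^2$. The first gives $\rho_h(|q|>t)\le C\mu_h(E)\le K\nu t^{-\tau}$. ∎

## B Hard Instances

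Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that equals one on $[-2,2]^d$ and vanishes outside $[-3,3]^d$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. We write $\mathbf e_i$ for coordinate vectors, and use $|\tanh y|\ge\min\{|y|,1\}/2$.

**Lemma B.1.** Fix $a\in(0,1]$, and let $B$ be large enough in terms of $a,d,m,\zeta$. Let $\rho\in\mathcal P$, $\|g\|_\zeta\le2$ and $\varepsilon\in(0,1)$. Suppose that $g\ge\varepsilon$ and $v\cdot\nabla g\ge2a$ on a set $S\subset[0,1]^d$, for a unit vector $v$. Put $\ell=\lceil\log_2(1/\varepsilon)\rceil+2$.

If $C\ge4$, $H\ge2\ell$ and $n\ell\|g\|^2_{L^2(\rho)}\le cC$, then $\mathfrak R(\mathcal P)\ge\rho(S)/8$. If also $g=0$ $\rho$-almost everywhere outside $S$, then
$$\mathfrak R(\mathcal P)\ge c\min\{1,H\rho(S)/\ell\}.$$

*Proof.* **Construction.** By continuity of the gradient, there is a constant $b\in(0,1]$ with
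$$g(w+ev)\ge\varepsilon+ae\qquad(w\in S,\ 0\le e\le b).$$
Put $M=4/(ab)$ and $p=10\mathbf e_1$. The reward is $r(x)=\varphi(x-p)+\varphi(x+p)$.

Take $T=1$ for the first claim and $T=\lfloor H/(2\ell)\rfloor$ for the second. Split the first $T\ell$ steps into $T$ blocks of length $\ell$. Block $j$ has an unknown sign $\theta=\theta_j$. Its first step uses
$$f(x,u)=r(x)\,\big(2\chi(\theta\,u\cdot\mathbf e_1)-1\big)\,\theta p .$$
Its next $\ell-2$ steps use
$$f(x,u)=\varphi(x-\theta p)\,\theta p+\varphi(x+\theta p)\big(-\theta p+b\tanh(Mg(x+\theta p))\,v\big).$$
Its last step uses
$$f(x,u)=\varphi(x-\theta p)\,\theta p-\varphi(x+\theta p)\Big(1-\chi\Big(\frac{2g(x+\theta p)}{ab}\Big)\Big)\theta p .$$
After the blocks, $f(x,u)=(\varphi(x-p)-\varphi(x+p))\,p$.

Draw $W_0,\dots,W_T$ independently from $\rho$, and start at $p+W_0$. Every transition in block $j$ has disturbance $W_j$. Later transitions have disturbance $W_T$. The cube $[0,1]^d$ is then absorbing and has reward zero.

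The comparator plays $\theta_j\mathbf e_1$ in block $j$ and $\mathbf e_1$ afterwards. Its states have the form $\pm p+W_j$, so its value is one. Its closed-loop map is constant within distance one of these states. Assumptions 4.1, 4.2 and 4.4 follow.

Let $\mu_h$ give weight $1/C$ to each of the four laws of $(\pm p+W,\pm\mathbf e_1)$, $W\sim\rho$, and its remaining weight to $(0,0)$. This gives Assumption 4.3. Use standard Gaussian noise and independent samples at different steps.

**Amplification.** Suppose that block $j$ starts in $\pm p+[0,1]^d$, that its first action has $\theta_j\,u\cdot\mathbf e_1\le0$, and that $W_j\in S$. The following states are $-\theta_jp+W_j+e_iv$, where $e_0=0$ and
$$b\ge e_{i+1}=b\tanh\big(Mg(W_j+e_iv)\big)\ge\min\{b/2,\ 2\varepsilon+2e_i\}.$$
Thus $e_{\ell-2}\ge b/2$, and the value of $g$ at the last step is at least $ab/2$. That step sends the state into the absorbing cube.

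**Information.** On the support of $\mu_h$, changing $\theta_j$ leaves the first map of block $j$ unchanged. It changes the other maps at $\pm p+W$ by at most $K|g(W)|$. The Kullback–Leibler divergence between the two laws of the block's data is therefore at most $Kn\ell\|g\|_{L^2(\rho)}^2/C$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$.

Give the signs independent uniform priors. They remain independent given the data. Let $m_j$ be the smaller posterior probability for $\theta_j$. The $m_j$ are independent, and $\mathbb Em_j\ge1/4$.

The history before block $j$ carries no further information on $\theta_j$, and it is independent of $W_j$. So a block that starts in $\pm p+[0,1]^d$ ends in absorption with conditional probability at least $m_j\rho(S)$. The first block starts there. Under the additional hypothesis, so does every block before absorption, because $g(W_j)=0$ keeps all $e_i$ equal to zero.

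Absorption therefore has probability at least $1-(1-\rho(S)/4)^T$. It forfeits the rewards of at least $H/2$ steps. Both claims follow. ∎

### B.1 Proof of Theorem 4.1(b) and (c)

Choose $\rho$ and $g$ in Definition 4.1 with $\rho([g]\ge\eta)\ge\Omega(\varepsilon,\eta)/2$. By Chebyshev's inequality,
$$\rho(|\nabla g|\ge\eta/2)\ge\Omega(\varepsilon,\eta)/2-4\varepsilon^2/\eta^2 .$$
This set is covered by the $4d$ sets
$$\{\sigma g\ge0,\ \sigma v\cdot\nabla g\ge\eta/(2\sqrt d)\},\qquad\sigma=\pm1,\quad v=\pm\mathbf e_i .$$
Apply Lemma B.1 to the one of largest mass, with the function $\sigma g+\varepsilon$. This proves (b).

For (c), polynomial decay of $\Omega$ gives a polynomial regret bound by (a). Conversely, apply (b) with $C=4$, $H=2\ell$ and $n=\lfloor c/(\ell\varepsilon^2)\rfloor$. A polynomial regret bound then gives $\Omega(\varepsilon,\eta)\le K\ell^K\varepsilon^{2a}+K\varepsilon^2$ for small $\varepsilon$. ∎

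### B.2 Proof of Theorem 4.2

(a) We claim that for each $\eta>0$, $\Omega(\varepsilon,\eta)=0$ once $\varepsilon$ is small. Otherwise there are $g_k$ in the unit Hölder ball and $x_k\in\operatorname{supp}\rho$ with $\|g_k\|_{L^2(\rho)}\to0$ and $[g_k](x_k)\ge\eta$. Pass to limits $g$ and $x$ along a subsequence. Then $g$ vanishes on the support and $|\nabla g(x)|\ge\eta$, so $\rho$ is flat. This proves the claim. Theorem 4.1(a) now gives the bound for small $\nu$, and the bound is trivial otherwise.

(b) Normalize the function in Definition 4.2. Its gradient is bounded below near a point of the support. So for some $\eta>0$, $\Omega(\varepsilon,\eta)$ is bounded below uniformly in $\varepsilon$. Apply Theorem 4.1(b) with $\varepsilon=c/n$. ∎

## C Proof of Theorem 4.3

**Lemma C.1.** Fix $\eta>0$. If $\|g\|_\zeta\le1$ and $0<t\le1$, the set
$$Z=\{x\in[0,1]^d:|g(x)|\le t,\ |\nabla g(x)|\ge\eta\}$$
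is covered by $Kt^{-(d-1)}$ balls of radius $t$. Under (2), $\rho(Z)\le Kt^\kappa$.

*Proof.* Split $[0,1]^d$ into $K$ cubes on which each partial derivative varies by at most $\eta/(2\sqrt d)$. On a cube that meets $Z$, some $\partial_ig$ has constant sign and absolute value at least $\eta/(2\sqrt d)$.

Split this cube into at most $Kt^{-(d-1)}$ columns parallel to $\mathbf e_i$, of width at most $t$. By the mean value theorem, two points of $Z$ in one column differ by at most $Kt$ in coordinate $i$. So $K$ balls suffice for each column. ∎

*Proof of (a).* For $t\le\min\{1,\eta/2\}$, Lemma C.1 gives
$$\rho([g]\ge\eta)\le\rho(|g|>t)+Kt^\kappa .$$
For the modulus, bound the first term by $\varepsilon^2/t^2$ and take $t=\varepsilon^{2/(\kappa+2)}$. For the regret, apply the same inequality to the normalized functions in (3) and take $t=\nu^{1/(\kappa+\tau)}$. If either choice of $t$ is not small, the claim is trivial.

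*Proof of (b).* Let $\vartheta$ be the equal-weight self-similar measure of the maps $y\mapsto\gamma y$ and $y\mapsto\gamma y+1-\gamma$, where $\gamma=2^{-1/\kappa}$. It gives mass comparable to $\delta^\kappa$ to intervals of radius $\delta\le1$ centered on its support. It gives mass $1/2$ to $[1/2,1]$.

For $t\le1/8$, let $\rho$ be $\mathrm{Unif}[0,1]^{d-1}\otimes\vartheta$ conditioned on the last coordinate $y$ lying outside $(t,1/2)$. Then $\rho\in\mathcal P_{\alpha,D}$ for a constant $A$ independent of $t$. The slab $S=\{0\le y\le t\}$ has mass comparable to $t^\kappa$.

Put $g(x)=c_0(y+t)\,\varphi(8y\mathbf e_d)$, with $c_0$ small. On $S$ we have $g\ge c_0t$ and $\partial_dg=c_0$. On the rest of the support, $g=0$. Also $\|g\|_{L^2(\rho)}^2\le Kt^{2+\kappa}$. Choose
$$t=c_1\big(C/(n\log n)\big)^{1/(2+\kappa)},\qquad\varepsilon=c_0t .$$
Then $\ell\le K(\log n+\log(1/c_1))$, and $n\ell\|g\|_{L^2(\rho)}^2\le cC$ when $c_1$ is small. The second claim of Lemma B.1 gives (b).

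*Proof of (c).* The uniform law on $[0,1]^{d-1}\times\{0\}$ is flat and belongs to $\mathcal P_{d-1,D}$. Apply Theorem 4.2(b). ∎

## D Proof of Theorem 4.4

*Proof of (a).* Apply Lemma 5.1 with $f=f^*$. Then $|\Delta_h|\le K|\pi_h-\pi_h^*|$ and $\|\Delta_h\|_\zeta\le K$, so Definition 4.1 bounds the second sum. The two special cases follow from the claim in Section B.2 and from Theorem 4.3(a).

*Proof of (b).* Following Simchowitz et al. (2025), we create a small interpolation error and then amplify it. The amplification uses independent random gains, as in Athans, Ku, and Gershwin (1977).

**Construction.** Let $g$ witness flatness, with $\|g\|_\zeta\le1$. There are a set $S\subset\operatorname{supp}\rho$ of positive mass, a unit vector $v$, and $a,b\in(0,1]$ such that
$$|g(w+ev)|\ge a|e|\qquad(w\in S,\ |e|\le b).$$
Let all disturbances of a trajectory equal a single draw from $\rho$. For the uniform law on a face, take $g$ to be a multiple of $\tanh(x\cdot\mathbf e_d)$ and $S=\operatorname{supp}\rho$, and use independent draws instead. In both cases, all disturbances lie in $S$ with probability $\rho(S)$.

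Put $\delta=cn^{-1/\alpha}$ and $M=32/(ab)$. Let $\sigma_k$, for $k\in\mathbb Z^d$, and $s_h$, for $h\ge1$, be independent and uniform on $[-1,1]$. Define
$$\psi_0(x)=\delta^\zeta\sum_k\sigma_k\,\varphi(x/\delta-k),\qquad\psi_h=s_hMg\quad(h\ge1),$$
$$f_h^*(x,u)=b\tanh\big(u\cdot\mathbf e_1+\psi_h(x)\big)\,v,\qquad\pi_h^*=-\psi_h\,\mathbf e_1,\qquad r_h=1-|g|.$$

The bumps have bounded overlap, so all Hölder norms are bounded by a constant. The expert's closed-loop map is identically zero. Hence the expert is stable, has $x_h=w_h$, and has value one. Its actions after step zero vanish, so the data do not depend on $(s_h)$.

**The initial error.** The learner's states have the form $x_h=w_h+e_hv$ with $|e_h|\le b$. Put $V_h=|e_h/b|^{-1/2}$. For $\sigma$ uniform on $[-1,1]$, any real $y$ and any $L\ne0$,
$$\mathbb E\,|\tanh(y+\sigma L)|^{-1/2}\le\sqrt2\,\big(1+\mathbb E|y+\sigma L|^{-1/2}\big)\le\sqrt2\,\big(1+2|L|^{-1/2}\big).\tag{5}$$

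Let $k$ be a nearest lattice point to $x_0/\delta$. Its bump equals one at $x_0$ and is supported within distance $4\sqrt d\,\delta$ of $x_0$. By (2) and the choice of $\delta$, given $x_0$, this support contains no initial training state with probability at least $1/2$.

Let $E$ be the event that this happens and that all the learner's disturbances lie in $S$. It depends only on disturbances, and $\mathbb P(E)\ge\rho(S)/2$. On $E$, the data do not depend on $\sigma_k$. Conditioning on everything else, (5) gives $\mathbb E[V_1\mid E]\le K\delta^{-\zeta/2}$.

**Amplification.** For $h\ge1$, the gain $s_h$ is independent of the data, the disturbances and the history through $u_h$. On $E$ we have $M|g(x_h)|\ge32V_h^{-2}$. So (5) gives
$$\mathbb E[V_{h+1}\mid E]\le\sqrt2+\tfrac12\,\mathbb E[V_h\mid E].$$
Thus $\mathbb E[V_h\mid E]\le4$ for $h\ge K\log n$. By Markov's inequality, $|e_h|\ge b/64$ with conditional probability at least $1/2$. The reward is then at most $1-ab/64$.

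If $H\ge2K\log n$, after enlarging $K$ this applies to at least half of the steps. The regret averaged over $(\sigma_k)$ and $(s_h)$ is therefore at least $\rho(S)\,ab/512$. Some choice of these parameters gives expected regret at least this large. ∎
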